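# The Price of Indefiniteness: Sharp Error Bounds for Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Radial Basis Function (RBF) network is often trained by placing a center at each of the $n$ data points and penalizing the squared norm of the coefficients with a weight $\lambda$. For positive definite kernels, Que and Belkin bounded the estimation error of this method by $O(\lambda^{-1}n^{-1/2})$. We determine the correct order. It is $\lambda^{-1/4}n^{-1/2}$ for positive definite kernels and $\lambda^{-1/2}n^{-1/2}$ for kernels that are merely bounded. Both bounds hold with high probability, contain no logarithm of $n$ or $\lambda$, and have optimal dependence on the confidence level. Among nonzero continuous radial functions vanishing at infinity, nothing lies in between: every definite one has the first order in the worst case, and every other one has the second. As a consequence, the convergence rate $n^{-r/(2r+4)}$ of Que and Belkin improves to $n^{-\min(r,1)}$ under their assumptions, and to $n^{-\min(r,1)/2}$ without positive definiteness.

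## 1 Introduction

RBF networks are among the oldest tools of supervised learning. When they are regularized by the squared norm of the coefficients, training is a ridge regression, and it is convex whatever the radial function is. This freedom is useful. For instance, the triangle function $(1-t)_+$, a fixed-threshold version of the features in [3], is not positive definite in any dimension above one [4].

Que and Belkin [13] compared the trained network with the solution of a regularized Fredholm equation. Suppose that the kernel is positive definite and bounded by $\kappa$, and that the labels are noiseless and bounded by $M$. Their main theorem says that, with probability at least $1-2e^{-\tau}$, the $L^2$ distance between the two is at most

$$
\frac{3\kappa^2M(\sqrt{2\tau}+1+\sqrt{8\tau})}{\lambda\sqrt n}+\frac{4\kappa^2M\tau}{3\lambda n}+\frac{4\kappa^3M\tau}{3\lambda^{3/2}n}. \tag{1}
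$$

We ask how large this estimation error really is, and what positive definiteness has to do with it. The algorithm is left unchanged, with no clipping or sample splitting. We establish the following.

- **Upper bounds.** Up to an absolute constant, (1) can be replaced by $M\sqrt{\kappa\tau/(n\sqrt\lambda)}$. For an arbitrary bounded kernel, which need not be symmetric or continuous, the bound is $M\kappa\sqrt{\tau/(n\lambda)}$. This is still of smaller order than (1). Noisy labels are allowed in both cases.

- **Matching lower bounds.** The first bound is attained, jointly in all parameters, by the Gaussian kernel on the line. The second is attained by *every* continuous indefinite radial function that vanishes at infinity. These two lower bounds apply to all estimators. At a fixed confidence level we find the worst-case order for each continuous radial function vanishing at infinity.

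- **Convergence rates.** We derive rates for the generalization error, with and without noise. For indefinite radial functions we show that no network centered at the data can beat $n^{-r/2}$ on targets of smoothness $r\le1$.

**Related Work.** With a positive definite kernel, the network is a spectral algorithm with parameter $\sqrt\lambda$. The power $\lambda^{-1/4}$ therefore already appears in the generalization bounds of Lin, Rudi, Rosasco and Cevher [7]. Those bounds carry a factor $\tau^2$, and also a factor $\log n$ when $\sqrt\lambda$ is near $1/n$. In the definite case, our contribution is the exact order, with $\sqrt\tau$ in place of these factors, together with the lower bounds. Fast noiseless rates are known for kernel ridge regression and a randomized variant, either in expectation [6, 10, 20] or up to logarithms [8].

Sun and Wu [16] studied the same algorithm for general continuous kernels, and proved $n^{-1/2}$ decay of the estimation error for fixed $\lambda$. We know of no earlier result that identifies the dependence on $\lambda$ in this generality. The sharper theory for indefinite kernels [5, 9, 19] assumes that $\sum_k\lambda_k\phi_k(x)^2$ and $\sum_k\lambda_k\psi_k(x)^2$ are bounded, where $(\lambda_k,\phi_k,\psi_k)$ is the singular system of the integral operator. This assumption depends on the unknown distribution and forces the operator to be trace class. We do not use it. Centers drawn independently of the labeled data are covered by the theory of random features [14], but that independence is absent here.

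Our proof starts from the leave-one-out arguments of Zhang [20] and of Mourtada and Rosasco [10]. The latter note that such arguments generally give bounds only in expectation. We reach high moments by leaving out several points, a device used for sample compression in [21], and we control the interactions between these points by a sum over forests. A factor $\log n$ was recently removed from the bounds for uniformly stable algorithms [11]. Those bounds on the generalization gap retain a term of order $n^{-1/2}$, whereas our squared errors are of order $1/n$ for fixed $\lambda$. We also borrow the augmented linear system for ridge regression (see [15]) and the Ward identity of random matrix theory. Rare points of high leverage, which drive two of our lower bounds, were used against least squares in [18].

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 turns to convergence rates. The proofs are in the appendices.

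## 2 RBF networks: the estimation error

Let $K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be measurable, with $|K|\le\kappa$. The main example is $K(x,x')=h(\|x-x'\|)$. The data $z_i=(x_i,y_i)$ are i.i.d. copies of $z=(x,y)$. We write $p$ for the law of $x$, $\|\cdot\|_p$ for the norm of $L^2(p)$, and $g(x)=E[y\mid x]$. The network $f_n^*$ is defined by

$$
\min_{\boldsymbol w\in\mathbb R^n}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\frac\lambda n\sum_{i=1}^nw_i^2,
\qquad f(x)=\frac1n\sum_{j=1}^nw_jK(x,x_j). \tag{2}
$$

Let $\mathcal Kw(x)=\int K(x,x')w(x')\,dp(x')$. The continuous counterpart of $f_n^*$ is $f^*=\mathcal Kw^*$, where $w^*$ solves

$$
\min_{w\in L^2(p)}\ E(\mathcal Kw(x)-y)^2+\lambda\|w\|_p^2. \tag{3}
$$

As in [13], the estimation error is $\|f_n^*-f^*\|_p$. Since $\|\mathcal K\|\le\kappa$, the range of interest is $0<\lambda\le\kappa^2$, and we assume this throughout. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

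**Definite and indefinite kernels.** Call $K$ *definite* if it is continuous and symmetric and one of $K$, $-K$ is positive semi-definite. Put

$$
\beta=\frac1n\left(\frac{\kappa}{\sqrt\lambda}\right)^{s},
\qquad
s=\begin{cases}1&\text{if }K\text{ is definite},\\2&\text{otherwise.}\end{cases}
$$

### 2.1 A Fredholm equation of the second kind and the upper bound

Each data point enters (2) twice, as an observation and as a center. To handle both roles at once, we pair its residual with its coefficient. Let $\mu=\sqrt\lambda$ and

$$
L(x,x')=\frac1\mu\begin{pmatrix}0&K(x,x')\\-K(x',x)&0\end{pmatrix},
\qquad b(z)=\begin{pmatrix}y\\0\end{pmatrix}.
$$

For an $\mathbb R^2$-valued function $v$ and a finite index set $S$, define

$$
\mathcal Lv(z)=E_{z'}[L(x,x')v(z')],\qquad
\mathcal L_Sv(z)=\frac1n\sum_{j\in S}L(x,x_j)v(z_j).
$$

The weight is $1/n$ whatever the size of $S$. We write $[n]=\{1,\dots,n\}$.

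**Proposition 1.** *The function $v^*(z)=(y-f^*(x),\,\mu w^*(x))$ solves $v+\mathcal Lv=b$. For every finite $S$, the equation $v+\mathcal L_Sv=b$ has a unique solution $v_S$. The first coordinate of $v_{[n]}(z)$ is $y-f_n^*(x)$.*

The network is thus a Monte Carlo discretization of an equation with a skew-adjoint operator. Skew-adjointness holds for every kernel, and it supplies the stability that is usually drawn from positive definiteness. This leads to our main result.

**Theorem 1.** *Suppose that $|y|\le M$, $\tau\ge1$ and $\beta\tau\le1/12$. With probability at least $1-e^{-\tau}$,*

$$
\|f_n^*-f^*\|_p\le CM\sqrt{\beta\tau}=
\begin{cases}
CM\sqrt{\dfrac{\kappa\tau}{n\sqrt\lambda}}&\text{if }K\text{ is definite},\\[3mm]
CM\kappa\sqrt{\dfrac{\tau}{n\lambda}}&\text{otherwise.}
\end{cases}
$$

Compared with (1), the two bounds gain the factors $(\lambda/\kappa^2)^{3/4}$ and $(\lambda/\kappa^2)^{1/2}$. The condition on $\beta\tau$ excludes only cases where (1) exceeds $M$. An error of at most $M$ is already achieved by the zero function.

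## 3 RBF networks with and without positive definiteness

A small example shows why indefinite kernels are harder. Suppose that $h(0)=0$ and $h(1)=\kappa$. Let $p$ put masses $\epsilon$ and $1-\epsilon$ on two points at distance one, and let $y\equiv M$. Then $\mathcal K^2=\kappa^2\epsilon(1-\epsilon)I$, so at both points

$$
f^*=M\,\frac{\kappa^2\epsilon(1-\epsilon)}{\kappa^2\epsilon(1-\epsilon)+\lambda}.
$$

The fit at the heavy point is produced entirely by centers at the light point. When $\epsilon\approx\lambda/\kappa^2$ is small, the sample determines $\epsilon$ only up to a relative error $(n\epsilon)^{-1/2}\approx\sqrt\beta$, and this error passes to the fit.

It turns out that every indefinite function vanishing at infinity contains a version of this example. Call $h:[0,\infty)\to\mathbb R$ *localized* if it is continuous, is not identically zero, and tends to $0$ at infinity. For such $h$ we take $K(x,x')=h(\|x-x'\|)$ and $\kappa=\sup|h|$. Positive constants with subscript $h$ depend only on $h$ and $d$.

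**Theorem 2.** *Let $\tau\ge1$. In each statement below, $p$ has finite support and $y=g(x)$ with $|g|\le M$.*

*(a) Let $K$ be a Gaussian kernel. For every estimator $\hat f$ based on $n$ observations, there are $p$ and $g$ such that, with probability at least $e^{-\tau}/4$,*

$$
\|\hat f-f^*\|_p\ge cM\min\{1,\sqrt{\beta\tau}\}.
$$

*(b) Let $h$ be localized and let $K$ not be definite. For $\lambda\le\lambda_h$, the conclusion of (a) holds with $c_h$ in place of $c$.*

*(c) Let $h$ be localized, let $K$ be definite, and let $\beta\le1/12$. There are $p$ and $g$ such that $\|f_n^*-f^*\|_p\ge cM\sqrt\beta$ with probability at least $1/32$.*

Parts (a) and (b) show that both cases of Theorem 1 are sharp, including the dependence on $\tau$. They also show that when $\beta\tau>1/12$, no error below a constant multiple of $M$ can be guaranteed at that level of confidence. As usual for worst-case bounds, the distributions depend on the parameters.

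Let $\mathcal E_h(n,\lambda)$ be the smallest number that bounds $\|f_n^*-f^*\|_p$ with probability at least $0.99$ under every distribution with $|y|\le M$. Apply Theorem 1 with $\tau=5$ and Theorem 2 with $\tau=1$.

**Corollary 1.** *Let $h$ be localized, $\lambda\le\lambda_h$ and $\beta\le1/60$. Up to factors depending only on $h$ and $d$,*

$$
\mathcal E_h(n,\lambda)\asymp
\begin{cases}
M\lambda^{-1/4}n^{-1/2}&\text{if }K\text{ is definite},\\
M\lambda^{-1/2}n^{-1/2}&\text{otherwise.}
\end{cases}
$$

The smoothness of $h$ has no effect on the exponent. The triangle function, for example, falls in the first case on the line and in the second case in the plane.

## 4 Convergence rates of RBF networks

We use the smoothness assumption of [13], written so that it makes sense for any kernel:

$$
g=(\mathcal K\mathcal K^*/\kappa^2)^{r/2}u,\qquad \|u\|_p\le M,\qquad |g|\le M,\qquad 0<r\le2. \tag{4}
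$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $\mathcal K$, and put

$$
\nu=\frac{\sqrt\lambda}\kappa,\qquad
\mathcal N(\lambda)=\sum_k\min\{1,(\lambda_k/\sqrt\lambda)^s\}.
$$

Since $\sum_k\lambda_k^s\le\kappa^s$, we always have $\mathcal N(\lambda)\le\nu^{-s}$.

**Theorem 3.** *Assume (4). Let $y=g(x)+\varepsilon$, where $E[e^{t\varepsilon}\mid x]\le e^{\sigma^2t^2/2}$ for all real $t$. If $\tau\ge1$ and $\beta\tau\le1/12$, then with probability at least $1-e^{-\tau}$,*

$$
\|f_n^*-g\|_p\le C\left(M\nu^r+M\nu\sqrt{\beta\tau}+\sigma\sqrt{\frac{\tau(\mathcal N(\lambda)+\tau)}n}\right).
$$

Since $\nu\sqrt{\beta\tau}\le\min\{\nu,\sqrt{\tau/n}\}$, the next rates follow by substitution.

**Corollary 2.** *In the setting of Theorem 3, let $1\le\tau\le n/12$. Each of the following holds with probability at least $1-e^{-\tau}$.*

*(i) If $\sigma=0$ and $\nu=(12\tau/n)^{1/s}$, then*

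$$
\|f_n^*-g\|_p\le CM(\tau/n)^{\min(r,1)/s}.
$$

*(ii) Suppose that $\mathcal N(\lambda)\le Q\nu^{-\gamma}$ for all $\lambda\le\kappa^2$, where $0<\gamma\le s$. If $\nu=\max\{n^{-1/(2r+\gamma)},(12\tau/n)^{1/s}\}$, then*

$$
\|f_n^*-g\|_p\le C_{M,\sigma,Q}\ \tau\, n^{-r/\max(2r+\gamma,\,s)}.
$$

Part (i) with $s=1$ is the setting of [13], where the rate is $n^{-r/(2r+4)}$. At $r=2$ the rate goes from $n^{-1/4}$ to $n^{-1}$. In part (ii), $r/(2r+\gamma)$ is the familiar exponent of [2, 5, 7]. For indefinite kernels it gives way to $r/2$ when $2r+\gamma<2$. This loss is caused by the choice of centers.

**Proposition 2.** *Let $h$ be localized and let $K$ not be definite. Let $0<r\le1$ and $1\le\tau\le n$. There are a distribution $p$ with at most $C_h$ atoms and a target $g$ satisfying (4) for which the following holds with probability at least $e^{-\tau}$: every $f$ in the span of $K(\cdot,x_1),\dots,K(\cdot,x_n)$ satisfies*

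$$
\|f-g\|_p\ge c_hM(\tau/n)^{r/2}.
$$

In this example $\mathcal N(\lambda)\le C_h$. Hence, for these kernels, part (i) is sharp for $r\le1$, and the exponent in part (ii) is sharp for $2r+\gamma\le2$. We make no optimality claim for the other cases of Corollary 2.

**Remark (kernel machines).** For a continuous positive semi-definite kernel with RKHS $\mathcal H$, Theorem 1 and Corollary 2(i) also hold for kernel ridge regression with penalty $\sqrt\lambda\|f\|_{\mathcal H}^2$ and its population version (Section A.6). For noiseless $g\in\mathcal H$, this gives a squared error of at most $C\kappa\|g\|_{\mathcal H}^2\tau/n$. The corresponding bounds in [10, 20] are in expectation.

## A Proofs of the Upper Bounds

Replacing $(K,\lambda)$ by $(\pm K/\kappa,\lambda/\kappa^2)$ changes neither $f_n^*$ nor $f^*$. In both appendices we therefore take $\kappa=1$, and we take a definite kernel to be positive semi-definite. Then $\nu=\mu\le1$ and $n\beta=\mu^{-s}$. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms.

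### A.1 Proof of Proposition 1

*Proof.* The normal equation of (3) is $\lambda w^*(x)=E_{z'}[K(x',x)(y'-f^*(x'))]$. We use it to define $w^*$ at every point. It is the second coordinate of $v^*+\mathcal Lv^*=b$, and the first coordinate is $f^*=\mathcal Kw^*$.

Since $L(x',x)^T=-L(x,x')$, the block matrix $\boldsymbol L=(L(x_i,x_j)/n)_{i,j\in S}$ is skew-symmetric. So $I+\boldsymbol L$ is invertible, and its inverse has norm at most $1$. This determines $v_S$ at the sample points, and the equation then determines it everywhere.

The normal equations of (2) are $\lambda w_j=\frac1n\sum_iK(x_i,x_j)(y_i-f_n^*(x_i))$. They show that $v_{[n]}(z_j)=(y_j-f_n^*(x_j),\mu w_j)$. Substituting this into $v_{[n]}=b-\mathcal L_{[n]}v_{[n]}$ gives the last claim. □

### A.2 Proof of Theorem 1 and Theorem 3

We first fix notation and state five lemmas. Let

$$
q=\lceil\tau\rceil,\qquad N=n+q,\qquad S=[N],\qquad \eta=3\beta.
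$$

The assumption $\beta\tau\le1/12$ gives $q\eta\le1/2$. Since $\beta\ge1/n$, it also gives $N\le2n$. Extend the sample to $N$ i.i.d. points. With $\boldsymbol L$ as in Section A.1, put

$$
R=(I+\boldsymbol L)^{-1},\qquad H=I-R=R\boldsymbol L.
$$

We denote the $2\times2$ blocks of $H$ by $H_{ij}$, and we set $\ell_i=\operatorname{tr}H_{ii}$.

For $T\subseteq S$ let $\Delta_T=v_T-v^*$. It equals $\mathcal Lv^*-\mathcal L_Tv_T$, so it is a function of $x$ alone. The first coordinate of $\Delta_{[n]}$ is $f^*-f_n^*$.

Write $\|v\|_S^2=\frac1N\sum_{i\in S}|v(z_i)|^2$ and $\|v\|_2^2=E|v(z)|^2$, and let $\|v\|_\infty$ be the essential supremum of $|v(z)|$. For a random variable $X$, write $[X]_k=(E|X|^k)^{1/k}$. Finally, set

$$
\Lambda=\|v^*\|_2+\sqrt{q/n}\,\|v^*\|_\infty.
$$

**Lemma 1.** *We have $\|H_{ij}\|\le\eta$ and $\sum_j\|H_{ij}\|_F^2=\sum_j\|H_{ji}\|_F^2=\ell_i\le2\eta$. For any labels, any $J\subseteq S$ and any $i\in S$,*

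$$
v_{S\setminus J}(z_i)=v_S(z_i)+\sum_{j\in J}H_{ij}\,v_{S\setminus J}(z_j). \tag{5}
$$

The next lemma is deterministic. It is the step that avoids logarithmic factors.

**Lemma 2.** *Let $a_i,u_i\ge0$ for $i\in S$, and let $B=\max_i(a_i+u_i)$. Suppose that for every $J\subseteq S$ of size $q$ there are numbers $t_i^J\ge0$, $i\in J$, such that*

$$
t_i^J\le a_i+\sum_{j\in J}\|H_{ij}\|(t_j^J+u_j).
$$

*Then*

$$
\binom Nq^{-1}\sum_{|J|=q}\ \prod_{i\in J}(t_i^J)^2\le
\left(\frac{12\sum_ia_i^2+12q^2\eta^2\sum_iu_i^2+96q^2\eta B^2}{n}\right)^q.
$$

**Lemma 3.** *For bounded labels, there is a random variable $\Xi$ such that*

$$
\|\Delta_S\|_S\le\Xi,\qquad
\sup_x|\Delta_S(x)|\le2\sqrt{n\beta}\,\big(\Xi+\|v^*\|_S+\|v^*\|_2\big),\qquad
[\Xi]_{2q}\le C\sqrt{q\beta}\,\Lambda.
$$

*Moreover, $[\,\|v^*\|_S]_{2q}\le C\Lambda$.*

**Lemma 4.** *If $|y|\le M$, then $\Lambda\le3M$. If $y=g(x)$ and (4) holds, then $\Lambda\le3M\mu^{\min(r,1)}$.*

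**Lemma 5.** *$[\operatorname{tr}H]_q\le C(\mathcal N(\lambda)+q)$.*

*Proof of Theorem 1.* The last $q$ points are independent of the first $n$, and the $N$ points are exchangeable. Hence

$$
E\|\Delta_{[n]}\|_p^{2q}
=E\prod_{i=n+1}^N|\Delta_{[n]}(x_i)|^2
=E\,\binom Nq^{-1}\sum_{|J|=q}\ \prod_{i\in J}|\Delta_{S\setminus J}(x_i)|^2. \tag{6}
$$

Subtracting $v^*(z_i)$ from (5) shows that Lemma 2 applies with

$$
t_i^J=|\Delta_{S\setminus J}(x_i)|,\qquad a_i=|\Delta_S(x_i)|,\qquad u_i=|v^*(z_i)|.
$$

So (6) is at most $EU^q$, where, by Lemma 3 and $q\beta\le1$,

$$
\begin{aligned}
U&\le C\Big(\Xi^2+q^2\beta^2\|v^*\|_S^2+\frac{q^2\beta}n\big(\sup_x|\Delta_S(x)|^2+\|v^*\|_\infty^2\big)\Big)\\
&\le C\big(\Xi^2+q\beta\|v^*\|_S^2+q\beta\Lambda^2\big).
\end{aligned}
$$

The moment bounds of Lemma 3 now give

$$
\big[\,\|f_n^*-f^*\|_p\big]_{2q}\le C\sqrt{q\beta}\,\Lambda. \tag{7}
$$

By Markov's inequality, $P(|X|>\sqrt e\,[X]_{2q})\le e^{-q}\le e^{-\tau}$. Lemma 4 and $q\le2\tau$ complete the proof. □

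*Proof of Theorem 3.* The network is linear in the labels: $f_n^*=\sum_{j\le n}y_j\varphi_j$, where the functions $\varphi_j$ depend only on the inputs. Split it as $f^g+f^\varepsilon$, where $f^g=\sum_jg(x_j)\varphi_j$ and $f^\varepsilon=\sum_j\varepsilon_j\varphi_j$.

*The signal.* Since $g-f^*=\lambda(\mathcal K\mathcal K^*+\lambda)^{-1}g$, condition (4) gives

$$
\|g-f^*\|_p\le M\sup_{t\ge0}\frac{\mu^2t^r}{t^2+\mu^2}\le M\mu^r.
$$

Apply (7) and Lemma 4 to the labels $g(x_j)$. This yields

$$
\big[\,\|f^g-g\|_p\big]_{2q}\le M\mu^r+CM\mu^{\min(r,1)}\sqrt{q\beta}\le CM\big(\mu^r+\mu\sqrt{q\beta}\big).
$$

*The noise.* Let $W=\sum_j\|\varphi_j\|_p^2$. Given the inputs, $f^\varepsilon(x)$ is sub-Gaussian with variance proxy $\sigma^2\sum_j\varphi_j(x)^2$. By Minkowski's integral inequality,

$$
E\|f^\varepsilon\|_p^{2q}\le(Cq\sigma^2)^q\,EW^q.
$$

To bound $EW^q$, fix $J$ of size $q$. Give the points of $J$ the label $0$, and give the other points variable labels $\omega=(\omega_j)_{j\notin J}$. On the sample, $v_S=b-Hb$. So for $i\in J$, (5) reads

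$$
v_{S\setminus J}(z_i)=-\sum_{j\notin J}H_{ij}\begin{pmatrix}\omega_j\\0\end{pmatrix}+\sum_{j\in J}H_{ij}\,v_{S\setminus J}(z_j).
$$

Let $t_i^J$ be the Frobenius norm of the linear map $\omega\mapsto v_{S\setminus J}(z_i)$. By Lemma 1,

$$
t_i^J\le\sqrt{\ell_i}+\sum_{j\in J}\|H_{ij}\|\,t_j^J.
$$

For $J=S\setminus[n]$, the first coordinate of this map is $-\sum_j\omega_j\varphi_j(x_i)$. Hence $(t_i^J)^2\ge\sum_j\varphi_j(x_i)^2$. Now argue as in (6), and use Lemma 2 with $a_i=\sqrt{\ell_i}$, $u_i=0$ and $B^2\le2\eta$. We obtain

$$
EW^q\le E\left(\frac{12\operatorname{tr}H+48}n\right)^q.
$$

By Lemma 5, $[\,\|f^\varepsilon\|_p]_{2q}\le C\sigma\sqrt{q(\mathcal N(\lambda)+q)/n}$. Adding the two parts and applying Markov's inequality proves the theorem. □

### A.3 Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Let $s=2$. We have $H=\boldsymbol L-\boldsymbol LR\boldsymbol L$. Each block of $\boldsymbol L$ has norm at most $1/(n\mu)$, so each block row and block column has norm at most $\sqrt N/(n\mu)$. Therefore

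$$
\|H_{ij}\|\le\frac1{n\mu}+\frac N{n^2\mu^2}\le3\beta.
$$

Let $s=1$. Then $\boldsymbol L=P\otimes\Omega$, where

$$
P=\Big(\frac{K(x_i,x_j)}{n\mu}\Big)_{i,j}\succeq0,\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

The matrices $P^{1/2}\otimes I$ and $R$ commute, so $H=(P^{1/2}\otimes I)\,R\,(I\otimes\Omega)(P^{1/2}\otimes I)$. This gives $\|H_{ij}\|\le\sqrt{P_{ii}P_{jj}}\le\beta$.

In both cases, skew-symmetry gives the Ward identity

$$
H^TH=HH^T=-\boldsymbol L^2(I-\boldsymbol L^2)^{-1}=\tfrac12(H+H^T).
$$

Taking the trace of the $i$-th diagonal block proves the claim about $\ell_i$.

Finally, let $V$ be the vector of values of $v_{S\setminus J}$ at all $N$ points, and let $\Pi_J$ project onto the blocks in $J$. Then $V+\boldsymbol L(I-\Pi_J)V=b$. This is equivalent to $V=Rb+H\Pi_JV$, which is (5). □

*Proof of Lemma 2.* Fix $J$ and write $V_j=t_j^J+u_j$. The hypothesis gives $V_i\le B+q\eta\max_{j\in J}V_j$, so $\max_{j\in J}V_j\le2B$.

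Order $J$ by decreasing $V_j$, breaking ties arbitrarily, and write $j\prec i$ if $j$ comes before $i$. Every other $j\in J$ has $V_j\le V_i$. Thus

$$
t_i^J\le a_i+q\eta\,(t_i^J+u_i)+2B\sum_{j\prec i}\|H_{ij}\|.
$$

Move $q\eta\,t_i^J\le t_i^J/2$ to the left, square, and apply the Cauchy–Schwarz inequality:

$$
(t_i^J)^2\le A_i+\sum_{j\prec i}\Gamma_{ij},\qquad
A_i=12(a_i^2+q^2\eta^2u_i^2),\qquad
\Gamma_{ij}=48qB^2\|H_{ij}\|^2. \tag{8}
$$

The order depends on $J$, but $A_i$ and $\Gamma_{ij}$ do not. Put $A=\sum_iA_i$ and $\Gamma=96q\eta B^2$. By Lemma 1, $\sum_i\Gamma_{ij}\le\Gamma$ for every $j$.

Call a map $\pi:[q]\to\{0,1,\dots,q\}$ a *forest* if its iterates lead from every $l\in[q]$ to $0$. Let $(i_1,\dots,i_q)$ be any listing of $J$, and expand the product of the bounds (8). In each term of the expansion, every index selects either its own $A_i$ or an earlier index. These selections contain no cycle. Hence

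$$
\prod_{i\in J}(t_i^J)^2\le\sum_{\pi\text{ forest}}\ \prod_{l:\,\pi(l)=0}A_{i_l}\prod_{l:\,\pi(l)\ne0}\Gamma_{i_li_{\pi(l)}}.
$$

Sum this over all $J$ and all $q!$ listings, and enlarge the range on the right to all of $S^q$.

Fix a forest. It has a vertex $l$ outside the range of $\pi$, and the index $i_l$ occurs in only one factor. Summing over $i_l$ contributes at most $A$ if $\pi(l)=0$, and at most $\Gamma$ otherwise. Remove $l$ and repeat. The forest contributes at most $A^k\Gamma^{q-k}$, where $k=|\pi^{-1}(0)|$.

The sum of $A^k\Gamma^{q-k}$ over all maps $\pi$ is $(A+q\Gamma)^q$. Therefore

$$
q!\sum_{|J|=q}\ \prod_{i\in J}(t_i^J)^2\le(A+q\Gamma)^q.
$$

The lemma follows because $q!\binom Nq\ge n^q$. □

### A.4 Proof of Lemma 3 and Lemma 4

We use the moment form of Bernstein's inequality [12, Theorem 4.1]. For independent centered vectors $\zeta_j$ in a separable Hilbert space with $\|\zeta_j\|\le D$, and for $k\ge2$,

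$$
\Big[\,\big\|\textstyle\sum_j\zeta_j\big\|\,\Big]_k\le C\Big(\sqrt{k\textstyle\sum_jE\|\zeta_j\|^2}+kD\Big). \tag{9}
$$

*Proof of Lemma 3.* Applying (9) to the centered variables $|v^*(z_j)|^2-\|v^*\|_2^2$ gives

$$
\big[\,\|v^*\|_S^2\big]_q\le\|v^*\|_2^2+C\Big(\sqrt{q/n}\,\|v^*\|_2\|v^*\|_\infty+\frac qn\|v^*\|_\infty^2\Big)\le C\Lambda^2.
$$

This is the last claim. For the others, put $\xi=\mathcal Lv^*-\mathcal L_Sv^*$, so that $\Delta_S+\mathcal L_S\Delta_S=\xi$.

*Case $s=2$.* Take $\Xi=\|\xi\|_S$. The first claim follows from $\|R\|\le1$. The second follows from $\mu^{-1}=\sqrt{n\beta}$ and

$$
|\Delta_S(x)|=|\mathcal Lv^*-\mathcal L_Sv_S|\le\mu^{-1}\big(\|v^*\|_2+2\|v_S\|_S\big).
$$

For the third, condition on $z_i$ and let $\zeta_j=L(x_i,x_j)v^*(z_j)$. Then

$$
-\xi(x_i)=\frac1n\sum_{j\ne i}\big(\zeta_j-\mathcal Lv^*(z_i)\big)+\frac{q-1}n\,\mathcal Lv^*(z_i)+\frac{\zeta_i}n.
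$$

The terms of the sum are conditionally independent and centered, and $|\zeta_j|\le|v^*(z_j)|/\mu$. The last two terms have total norm at most $q\|v^*\|_\infty/(n\mu)$. By (9),

$$
[\,|\xi(x_i)|\,]_{2q}\le C\mu^{-1}\sqrt{q/n}\,\Lambda=C\sqrt{q\beta}\,\Lambda.
$$

The triangle inequality in $L^q$, applied to $\frac1N\sum_i|\xi(x_i)|^2$, gives the same bound for $[\Xi]_{2q}$.

*Case $s=1$.* The RKHS $\mathcal H$ is separable because $K$ is continuous. Both $\xi$ and $\Delta_S$ belong to $\mathcal H\oplus\mathcal H$. On this space $\mathcal L_S=\mu^{-1}\Omega\mathcal A_S$, where $\mathcal A_Sf=\frac1n\sum_{j\in S}f(x_j)K(\cdot,x_j)$ acts on each coordinate. The operator $\mathcal L_S$ is skew-adjoint there, so

$$
\|\xi\|_{\mathcal H}^2=\|\Delta_S\|_{\mathcal H}^2+\mu^{-2}\|\mathcal A_S\Delta_S\|_{\mathcal H}^2
\ge\frac2\mu\langle\Delta_S,\mathcal A_S\Delta_S\rangle_{\mathcal H}\ge\frac2\mu\|\Delta_S\|_S^2. \tag{10}
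$$

Take $\Xi=\sqrt\mu\,\|\xi\|_{\mathcal H}$. Then $\|\Delta_S\|_S\le\Xi$, and

$$
|\Delta_S(x)|\le\|\Delta_S\|_{\mathcal H}\le\|\xi\|_{\mathcal H}=\sqrt{n\beta}\,\Xi.
$$

With $\zeta_j=\mu^{-1}K(\cdot,x_j)\,\Omega v^*(z_j)$, we have

$$
-\xi=\frac1n\sum_{j\in S}(\zeta_j-E\zeta_j)+\frac qnE\zeta_1,\qquad \|\zeta_j\|_{\mathcal H}\le|v^*(z_j)|/\mu.
$$

By (9), $[\Xi]_{2q}\le C\mu^{-1/2}\sqrt{q/n}\,\Lambda=C\sqrt{q\beta}\,\Lambda$. □

*Proof of Lemma 4.* In the first statement put $\rho=0$, and in the second put $\rho=\min(r,1)$. In both, $g=(\mathcal K\mathcal K^*)^{\rho/2}u_0$ with $\|u_0\|_p\le M$. Since $\sqrt{q/n}=\sqrt{q\beta}\,\mu^{s/2}\le\mu^{s/2}$, it suffices to show that

$$
\|v^*\|_2\le M\mu^\rho,\qquad \|v^*\|_\infty\le2M\mu^{\rho-s/2}.
$$

The number $\|v^*\|_2^2$ is the minimum in (3), so it is at most $M^2$. For noiseless labels it equals $\lambda\langle g,(\mathcal K\mathcal K^*+\lambda)^{-1}g\rangle$, which is at most $M^2\mu^{2\rho}$. This proves the first inequality.

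For $s=2$, the second inequality follows from $|v^*|\le|b|+|\mathcal Lv^*|\le M+\|v^*\|_2/\mu$.

For $s=1$, let $\mathcal R=(I+\mu^{-1}\Omega\mathcal K)^{-1}$ and $\bar v=E[v^*\mid x]=\mathcal R(g,0)$. On an eigenspace of $\mathcal K$ with eigenvalue $t$, the norm of $\mathcal R$ is $(1+t^2/\mu^2)^{-1/2}$. Hence

$$
\|\mathcal K^a\mathcal R\|\le\mu^a\qquad(0\le a\le1). \tag{11}
$$

Also $\|\mathcal K^{1/2}f\|_\infty\le\|f\|_p$, because $\mathcal K^{1/2}f$ agrees almost everywhere with an element of $\mathcal H$ of norm at most $\|f\|_p$.

If $\rho\le1/2$, then

$$
\|v^*\|_\infty\le M+\mu^{-1}\|\mathcal K^{1/2}\bar v\|_p\le M+M\mu^{\rho-1/2}\le 2M\mu^{\rho-1/2}.
$$

If $\rho>1/2$, the labels are noiseless and $v^*=\bar v=\mathcal K^{1/2}\mathcal K^{\rho-1/2}\mathcal R(u_0,0)$. So $\|v^*\|_\infty\le M\mu^{\rho-1/2}$. □

### A.5 Proof of Lemma 5

*Proof.* Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the singular values of $(K(x_i,x_j)/n)_{i,j\in S}$. The eigenvalues of $\boldsymbol L$ are $\pm\mathrm i\hat\lambda_k/\mu$. With $m=\#\{k:\lambda_k>\mu\}$,

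$$
Z:=\operatorname{tr}H=2\sum_k\frac{\hat\lambda_k^2}{\hat\lambda_k^2+\mu^2}\le2m+2\sum_{k>m}(\hat\lambda_k/\mu)^s.
$$

Note that $\mathcal N(\lambda)=m+\sum_{k>m}(\lambda_k/\mu)^s$.

*The mean.* For $s=1$, the nonzero $\hat\lambda_k$ are the nonzero eigenvalues of $\mathcal A_S$. The nonzero eigenvalues of $E\mathcal A_S$ are the numbers $(N/n)\lambda_k$. Let $\Pi$ project onto the top $m$ eigenvectors of $E\mathcal A_S$. By Ky Fan's principle,

$$
E\sum_{k>m}\hat\lambda_k\le E\operatorname{tr}\big((I-\Pi)\mathcal A_S\big)\le2\sum_{k>m}\lambda_k.
$$

For $s=2$, let $\psi_k$ be the right singular functions of $\mathcal K$, and put

$$
K_1(x,x')=\sum_{k\le m}(\mathcal K\psi_k)(x)\,\psi_k(x'),\qquad K_2=K-K_1.
$$

For $i\ne j$, $EK_2(x_i,x_j)^2=\sum_{k>m}\lambda_k^2$. Bessel's inequality gives $\sum_k(\mathcal K\psi_k)(x)^2\le1$. Hence $EK_1(x,x)^2\le m$ and $EK_2(x,x)^2\le2(1+m)$. The matrix of $K_1$ has rank at most $m$, so the Eckart–Young theorem gives

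$$
E\sum_{k>m}(\hat\lambda_k/\mu)^2\le\frac1{n^2\mu^2}\sum_{i,j}EK_2(x_i,x_j)^2\le4\sum_{k>m}(\lambda_k/\mu)^2+4\beta(1+m).
$$

In both cases, $EZ\le C(\mathcal N(\lambda)+1)$.

*The fluctuations.* Let $Z_i$ be the same quantity computed from $S\setminus\{i\}$. Deleting a row and a column does not increase singular values, so $Z_i\le Z$.

The block $R_{ii}=I-H_{ii}$ has an inverse of norm at most $2$. By the Schur complement formula, the resolvent for $S\setminus\{i\}$, padded with zeros, is $R-R_{\cdot i}R_{ii}^{-1}R_{i\cdot}$. Therefore

$$
Z-Z_i=2-\operatorname{tr}\big(R_{ii}^{-1}(R^2)_{ii}\big)=\operatorname{tr}\big(R_{ii}^{-1}(RH)_{ii}\big)\le2\sqrt2\,\sqrt{\ell_i},
$$

where we used $\|(RH)_{ii}\|_F\le\|H_{\cdot i}\|_F=\sqrt{\ell_i}$. It follows that $\sum_i(Z-Z_i)^2\le8Z$.

We now apply [1, Theorem 6.19]. Let $Z\ge0$ be a function of independent variables, and let $Z_i\le Z$ not depend on the $i$-th variable. If $\sum_i(Z-Z_i)^2\le aZ$, that theorem gives

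$$
P(Z\ge EZ+t)\le\exp\Big(-\frac{t^2}{2aEZ+at}\Big).
$$

Integrating this tail with $a=8$ gives $[Z]_q\le C(EZ+q)$. □

### A.6 Proof of the remark on kernel machines

Replace $\Omega$ by the identity, so that $L=KI/\mu$. Then $v_{[n]}=(y-\tilde f_n(x),0)$ and $v^*=(y-\tilde f(x),0)$, where $\tilde f_n$ is the kernel ridge estimator and $\tilde f$ is its population version. The operators $\boldsymbol L$ and $\mathcal L$ are now positive semi-definite, so their resolvents remain contractions. In particular, $\|v^*\|_2\le M$.

The proof of (7) for $s=1$ needs two changes. The Ward identity becomes $H^2\preceq H$, which still gives $\sum_i\|H_{ij}\|^2\le2\eta$. The equality in (10) becomes the inequality $\ge$.

The bound (11) remains true, and it gives $\|v^*\|_2\le M\mu^{\min(r,1)}$ for noiseless labels. So Lemma 4 holds as well, and Theorem 1 follows. For noiseless labels, $\|g-\tilde f\|_p=\|v^*\|_2$. Together with (7), this gives Corollary 2(i). □

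## B Proofs of the Lower Bounds

### B.1 Two lemmas

The first lemma is Le Cam's two-point method. It uses the fact that $f^*$ depends on the unknown $p$.

**Lemma 6.** *Let $p_\theta$, $\theta\in[1,2]$, be distributions on a common finite set, and let $y=g(x)$ with $g$ independent of $\theta$. Write $f_\theta^*$ for the corresponding $f^*$. Suppose that, for some linear functional $\Phi$, all $t\in[0,1]$ and all $\theta$,*

$$
\chi^2(p_{1+t}\,\|\,p_1)\le\frac{t^2}{n\beta},\qquad
|\Phi(f)|\le C_0\|f\|_{p_\theta},\qquad
\frac d{d\theta}\Phi(f_\theta^*)\ge c_0M.
$$

*Then for every estimator $\hat f$ there is a $\theta$ such that, with probability at least $e^{-\tau}/4$,*

$$
\|\hat f-f_\theta^*\|_{p_\theta}\ge\frac{c_0M}{2C_0}\min\{1,\sqrt{\beta\tau}\}.
$$

*Proof.* Take $t=\min\{1,\sqrt{\beta\tau}\}$. The Kullback–Leibler divergence between the samples drawn under $\theta=1+t$ and $\theta=1$ is at most $n\chi^2\le\tau$. By [17, Theorem 2.2], any test between two laws with divergence at most $\tau$ errs with probability at least $e^{-\tau}/4$ under one of them. Consider the test that selects the value of $\Phi(f_\theta^*)$ nearer to $\Phi(\hat f)$. When it errs, $|\Phi(\hat f-f_\theta^*)|\ge c_0Mt/2$. □

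**Lemma 7.** *Let $h$ be localized and let $K$ not be definite. There are distinct points $\bar x_0,\bar x_1,\dots,\bar x_m$ and a vector $\alpha\in\mathbb R^m$ such that $\sum_{j=1}^m\alpha_jK(\cdot,\bar x_j)$ vanishes at $\bar x_1,\dots,\bar x_m$ but not at $\bar x_0$.*

*Proof.* We first find distinct points with a singular kernel matrix. If $h(0)=0$, a single point will do. Otherwise, change the sign so that $h(0)>0$. Some set of distinct points has a kernel matrix with a negative eigenvalue. As the set is dilated, its matrix tends to $h(0)I$. So at some dilation the smallest eigenvalue is zero. Let $\bar x_1,\dots,\bar x_m$ be these points, and let $\alpha\ne0$ be a null vector.

It remains to show that $\sum_j\alpha_jK(\cdot,\bar x_j)$ is not identically zero. This is a standard Fourier argument. Suppose it is zero. Then $P(\omega)=\sum_j\alpha_je^{-\mathrm i\langle\omega,\bar x_j\rangle}$ vanishes on the support $\Sigma$ of the distributional Fourier transform of $h(\|\cdot\|)$.

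The set $\Sigma$ is nonempty and has no isolated point. Indeed, cutting off around an isolated point would show that the convolution of $h(\|\cdot\|)$ with some Schwartz function is a nonzero polynomial times a character. But such a convolution vanishes at infinity.

If $d=1$, the nonzero entire function $P$ then has a non-isolated zero, which is impossible.

If $d\ge2$, the set $\Sigma$ is rotation invariant, so it contains a sphere of some radius $\rho>0$. Choose orthonormal $e_1,e_2$ such that the numbers $\langle e_2,\bar x_j\rangle$ are distinct. The entire function $\theta\mapsto P(\rho e_1\cos\theta+\rho e_2\sin\theta)$ vanishes on the real line, and hence at $\theta=\mathrm it$. There its terms have moduli $|\alpha_j|e^{\rho\langle e_2,\bar x_j\rangle\sinh t}$. As $t\to\infty$, one term exceeds the sum of all the others, a contradiction. □

For these points, let $p$ put mass $\epsilon\le1/2$ on $\bar x_0$ and mass $(1-\epsilon)/m$ on each other point. In the orthonormal basis of normalized indicators, with $\bar x_0$ listed last,

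$$
\mathcal K=\begin{pmatrix}(1-\epsilon)G&\sqrt{\epsilon(1-\epsilon)}\,k\\ \sqrt{\epsilon(1-\epsilon)}\,k^T&\epsilon h(0)\end{pmatrix},
\qquad G_{ij}=\frac{K(\bar x_i,\bar x_j)}m,\quad k_j=\frac{K(\bar x_j,\bar x_0)}{\sqrt m}. \tag{12}
$$

Let $k_0$ be the orthogonal projection of $k$ onto $\ker G$. Lemma 7 says that $k_0\ne0$. From now on, $\alpha=k_0/|k_0|$.

### B.2 Proof of Theorem 2

*Proof of (a).* After restricting to a line and rescaling, $K(x,x')=e^{-(x-x')^2/2}$. Let $\delta=\sqrt\mu/4$ and $\epsilon=\theta\mu/16$. The distribution $p_\theta$ puts mass $1/4$ on each of $\pm\delta$, mass $\epsilon/2$ on each of $\pm1$, and the remaining mass on $0$. Let $g(\pm\delta)=\pm M$ and $g=0$ elsewhere, and let $\Phi(f)=f(\delta)$.

We have $|\Phi(f)|\le2\|f\|_{p_\theta}$ and $\chi^2(p_{1+t}\|p_1)\le t^2\mu/8\le t^2/(n\beta)$. It remains to check the derivative.

Odd functions form a two-dimensional invariant subspace of $\mathcal K$. On it the kernel acts as $e^{-(x^2+x'^2)/2}\sinh(xx')$. Take as a basis the normalized odd functions supported on $\{\pm\delta\}$ and on $\{\pm1\}$. In this basis,

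$$
\frac{\mathcal K}\mu=T=\begin{pmatrix}a_1&a_0\\a_0&a_2\end{pmatrix},\qquad
a_1=\frac{1-e^{-\mu/8}}{4\mu},\qquad
a_2=\frac{\theta(1-e^{-2})}{32},\qquad
a_0^2=\varrho\,a_1a_2,
$$

where $\varrho=\sinh^2\delta/(\sinh(\delta^2)\sinh1)$. Here $a_1\in[\frac1{40},\frac1{32}]$, $a_2\le\frac1{16}$ and $\varrho\in[\frac12,1]$. Neither $a_1$ nor $\varrho$ depends on $\theta$.

Since $g-f_\theta^*=(I+T^2)^{-1}g$, we get $\Phi(f_\theta^*)=M(1-1/F)$, where

$$
F=\frac1{\big((I+T^2)^{-1}\big)_{11}}=1+a_1^2+\varrho a_1a_2-\frac{\varrho a_1a_2(a_1+a_2)^2}{1+\varrho a_1a_2+a_2^2}\in[1,2].
$$

The last denominator is at least $1$ and increases with $a_2$. Hence

$$
\frac{\partial F}{\partial a_2}\ge\varrho a_1\big(1-(a_1+a_2)^2-2a_2(a_1+a_2)\big)\ge\frac{\varrho a_1}2.
$$

So $\frac d{d\theta}\Phi(f_\theta^*)\ge cM$, and Lemma 6 applies. □

*Proof of (b).* Use (12) with $\epsilon=\theta\mu^2/2$, where $\mu^2\le1/2$. Let $g(\bar x_0)=0$ and $g(\bar x_j)=M\alpha_j$ for $j\ge1$. Let $\Phi(f)=\sum_{j\ge1}\alpha_jf(\bar x_j)$. Then

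$$
|\Phi(f)|\le\sqrt{2m}\,\|f\|_{p_\theta},\qquad \chi^2(p_{1+t}\|p_1)\le t^2\mu^2=\frac{t^2}{n\beta}.
$$

Since $\mathcal K$ is symmetric, $g-f_\theta^*=\operatorname{Re}\,(I+\mathrm i\mathcal K/\mu)^{-1}g$. Put

$$
R_0=(I+\mathrm i(1-\epsilon)G/\mu)^{-1},\qquad \theta'=\frac{\epsilon(1-\epsilon)}{\mu^2}=\frac{\theta(1-\epsilon)}2.
$$

The upper left block of $(I+\mathrm i\mathcal K/\mu)^{-1}$ is

$$
R_0-\frac{\theta'R_0kk^TR_0}{D},\qquad D=1+\tfrac12\mathrm i\theta\mu h(0)+\theta'k^TR_0k.
$$

As $R_0\alpha=\alpha$ and $\alpha^Tk=|k_0|$, we find

$$
\Phi(f_\theta^*)=M\operatorname{Re}\frac{\theta'|k_0|^2}{D}. \tag{13}
$$

Let $\gamma_l$ be the nonzero eigenvalues of $G$, with orthonormal eigenvectors $e_l$. Then

$$
k^TR_0k=|k_0|^2+\sum_l\frac{\mu\,\langle k,e_l\rangle^2}{\mu+\mathrm i(1-\epsilon)\gamma_l}.
$$

So the right side of (13) extends to a smooth function of $(\theta,\mu)$ near $[1,2]\times\{0\}$. At $\mu=0$ it equals $M\theta|k_0|^2/(2+\theta|k_0|^2)$, which has a positive derivative in $\theta$. By compactness, $\frac d{d\theta}\Phi(f_\theta^*)\ge c_hM$ on $[1,2]$ for all sufficiently small $\mu$. Lemma 6 applies. □

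*Proof of (c).* Here $h(0)=1$. Let $p$ be uniform on $m=\lceil2/\mu\rceil$ points, and let $y\equiv M$. Suppose first that the kernel matrix of these points is the identity. Put $F(t)=t^2/(1+t^2)$. If the $j$-th point is sampled $n_j$ times, then at that point

$$
f^*=MF\Big(\frac1{m\mu}\Big),\qquad f_n^*=MF\Big(\frac{n_j}{n\mu}\Big),\qquad \frac1{m\mu}\in\Big[\frac13,\frac12\Big].
$$

The binomial variable $n_j$ has variance $V\ge n\mu/6\ge2$. Its fourth central moment is at most $3V^2+V\le4V^2$. By the Paley–Zygmund inequality, $|n_j-n/m|\ge\sqrt{V/2}$ with probability at least $1/16$.

On this event the two arguments of $F$ differ by at least $\sqrt{\beta/12}$, a number that is at most $1/12$. The function $F$ is increasing, and $F'\ge c$ on $[1/4,7/12]$. So $|f_n^*-f^*|\ge cM\sqrt\beta$ at the $j$-th point.

The fraction of points at which this happens has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$, and in that case $\|f_n^*-f^*\|_p\ge cM\sqrt\beta$.

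For the actual kernel, move the points apart, so that their kernel matrix tends to the identity. For each of the finitely many possible samples, the error is a continuous function of this matrix. Once the points are far enough apart, the bound holds with half the constant. □

### B.3 Proof of Proposition 2

*Proof.* Use (12) with $\epsilon=\tau/(2n)$. Let $\psi$ be the unit vector of $L^2(p)$ with coordinates $(\alpha,0)$. As a function, it satisfies $|\psi|\le\sqrt{2m}$.

Choose $a\in\mathbb R^m$ with $Ga=k_0-k$ and $k^Ta=-h(0)$. The first equation is solvable because $k_0-k\perp\ker G$. The second can then be met by adding a multiple of $k_0$. The vector $a$ does not depend on $\epsilon$, and (12) gives

$$
\mathcal K\begin{pmatrix}\sqrt{\epsilon/(1-\epsilon)}\,a\\1\end{pmatrix}=\sqrt{\epsilon(1-\epsilon)}\,|k_0|\,\psi.
$$

Thus $\psi$ lies in the range of $\mathcal K$, and $\||\mathcal K|^{-1}\psi\|_p\le C_h\epsilon^{-1/2}$, with the inverse taken on that range. Since $r\le1$, Jensen's inequality for the spectral measure of $\psi$ gives $\||\mathcal K|^{-r}\psi\|_p\le(C_h\epsilon^{-1/2})^r$. So $g=c_hM\epsilon^{r/2}\psi$ satisfies (4) for a small enough $c_h$.

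With probability $(1-\epsilon)^n\ge e^{-2n\epsilon}=e^{-\tau}$, the point $\bar x_0$ is not sampled. In that case every network $f$ centered at the data has its vector of values on $\bar x_1,\dots,\bar x_m$ in the range of $G$. That range is orthogonal to $\alpha$. Hence $f\perp g$ in $L^2(p)$, and

$$
\|f-g\|_p\ge\|g\|_p=c_hM\epsilon^{r/2}.\qquad\square
$$
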